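\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\erf}{\mathrm{erf}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NE}{\mathcal{N}_{NE}}
\newcommand{\one}{\mathbf{1}}

\title{Counting Nash equilibria in the minority game,\\ one player at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\noindent
{\small \textbf{Abstract -}
We give an elementary proof of the formula of De Martino and Marsili for the
average number of pure Nash equilibria (NE) of the minority game. With $N$
players, two independent uniformly random binary strategies per player and $P$
equally likely information patterns, this average is
$\exp[N\Sigma(\alpha)+o(N)]$ when $P/N\to\alpha\in(0,\infty)$, and
$\Sigma(\alpha)>0$. We fix the aggregate action and reveal the players in turn.
Each step is then a Gaussian calculation in one or two variables, and no
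integral representation or complex saddle point is needed. The result concerns
the average over the disorder, not the typical sample.}

\section{Introduction}

In the minority game \cite{cz} a large number of players repeatedly choose
between two actions, and the less crowded choice is rewarded. The players react
to public information through strategies that are assigned at random once and
for all. When they take their own impact on the outcome into account, the
relevant states are the Nash equilibria \cite{mcz}. These are the single-flip
local minima of a disordered energy function.

De Martino and Marsili \cite{dm} found that the average number of NE is
exponentially large, and computed the exponent. They used the method developed
for metastable states of spin glasses \cite{bm,te}. The $N$ stability conditions
are written as Fourier integrals, the disorder average is reduced to an integral
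over four order parameters, and this integral is evaluated at a saddle point. The
calculation is formal, and we know of no complete proof in the literature.

The closest rigorous results are of two kinds. For binary disorder, Feng,
Shcherbina and Tirozzi \cite{fst} justified the Fourier method as an upper bound
in the Hopfield model, through a long sequence of smoothings, truncations and
contour shifts. For Gaussian disorder, Addario-Berry, Devroye, Lugosi and
Oliveira \cite{adlo} obtained the exponent of the Sherrington-Kirkpatrick model.
McKenna and Wu \cite{mw} recently gave a short general argument, in which the
local fields become independent after conditioning on a fixed number of shared
Gaussian variables. In the minority game the disorder is binary, and the shared
quantity is the aggregate action, which has $P$ components.

In this paper we condition on the aggregate action and then uncover the players
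one after another. At each step the next strategy has independent components, so
the ordinary central limit theorem applies to it. A relative error $o(1)$ per
player is harmless in the exponent, so no estimate of a joint law in growing
dimension is required. First we recall the model and state the result. Then we
bound the count from above by a product of $N$ conditional averages. Finally we
obtain the matching lower bound by treating the players in blocks of fixed size.

The ingredients are known. The plan of conditioning on a shared quantity and
averaging over it at the end is that of Ref.~\cite{mw}. Running a random walk
backwards from its endpoint is a classical device, used for sampling without
replacement in Ref.~\cite{serfling}. The exponential weights are Cram\'er's
\cite{dz}, and large components are set apart in Ref.~\cite{fst} as they are
here.

Ref.~\cite{dm} has no numbered theorem. We take as its main theorem the count of
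NE, its Eqs.~(22) and (23), which is claimed there as an exact property of the
game. Its stability line and its one-step solution are calculations within the
replica scheme, and we do not treat them.

\section{The model}

\subsection{Basic definitions}

The game is specified by:
\begin{itemize}
\item $N$ players and $P$ equally likely information patterns $\mu$;
\item two strategies $a_{i,+},a_{i,-}\in\{\pm1\}^P$ for each player $i$, all
$2NP$ components being independent fair signs;
\item the payoff $-a_{i,s_i}\cdot A/P$ to player $i$ in the configuration
$s\in\{\pm1\}^N$, where $A=\sum_j a_{j,s_j}$ is the aggregate action.
\end{itemize}
We write $E$ for the average over the strategies and $|\cdot|$ for the Euclidean
norm.

Fix $s$. Let $a_i=a_{i,s_i}$ be the strategy in use, let $b_i=a_{i,-s_i}$ be the
other one, and put $m=A/N$. A switch by player $i$ changes $A$ into $A-a_i+b_i$,
and so lowers that player's payoff by $N\Delta_i/P$, where
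\begin{equation}\label{gap}
\Delta_i=m\cdot(b_i-a_i)+\frac{P-a_i\cdot b_i}{N}.
\end{equation}
The configuration is a NE if $\Delta_i\ge0$ for all $i$. The law of the $a_i$ and
$b_i$ does not depend on $s$, so the number $\NE$ of such configurations
satisfies
\begin{equation}\label{first}
E\,\NE=2^N\,\Prob\{\Delta_1\ge0,\dots,\Delta_N\ge0\}.
\end{equation}

\subsection{The number of Nash equilibria}

Let $Z$ be a centred Gaussian variable of variance $2$, and set
\[
\psi(\tau)=\log\big[2\,\Prob\{Z\le\tau\}\big]=\log\big[1+\erf(\tau/2)\big].
\]

\medskip\noindent\textbf{Theorem.} \emph{Let $N\to\infty$ with
$P/N\to\alpha\in(0,\infty)$. The equation
\begin{equation}\label{root}
t\,\psi'(t)=\alpha\gamma^2,\qquad\text{where}\quad
t=\gamma\sqrt{\frac{\alpha(1+\gamma)}{1-\gamma}},
\end{equation}
has exactly one root $\gamma\in(0,1)$, and
\begin{equation}\label{sigma}
\lim_{N\to\infty}\frac1N\log E\,\NE=\Sigma(\alpha)\equiv
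\frac{\alpha\gamma}{2}(2-\gamma)-\frac\alpha2\log\frac{1+\gamma}{1-\gamma}
+\psi(t)>0.
\end{equation}}

Eq.~\eqref{sigma} is Eq.~(23) of Ref.~\cite{dm}. Eq.~\eqref{root} is Eq.~(22) of
that paper with a misprint corrected: the factor $\sqrt\pi$ in
$\psi'(t)=e^{-t^2/4}/\{\sqrt\pi\,[1+\erf(t/2)]\}$ is missing there, although it
appears on differentiating their Eq.~(21) in $\omega$. Ref.~\cite{dm} also
neglects the term $a_i\cdot b_i/N$ in Eq.~\eqref{gap}. We keep it, but the proof
is the same without it.

\section{Sequential approach}

A root of Eq.~\eqref{root} exists, because $t\psi'(t)/\gamma^2$ tends to
$\infty$ as $\gamma\to0$ and to $0$ as $\gamma\to1$. Fix any root. Its uniqueness
will come out at the end. Define
\[
r_*=\sqrt{\frac{\alpha(1-\gamma)}{1+\gamma}},\qquad
I(r)=\frac{r^2-\alpha}{2}-\frac\alpha2\log\frac{r^2}{\alpha}.
\]
Direct substitution gives
\begin{equation}\label{id}
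\psi'(t)=\gamma r_*,\qquad
t=\frac{\alpha\gamma}{r_*}=\frac{\alpha}{r_*}-(1+\gamma)r_*,\qquad
\Sigma=\frac{\gamma^2r_*^2}{2}+\psi(t)-I(r_*).
\end{equation}

Besides the central limit theorem we use two textbook results. The first is the
Berry-Esseen bound \cite{feller}. If a sum of independent terms, each bounded by
$\delta$, has variance $\sigma^2$, then its distribution function is uniformly
within $O(\delta/\sigma)$ of the Gaussian one with the same mean and variance.
The second is the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{dz}, which we need
in one special case. Suppose that $N^{-1}\log Ee^{\theta Nr^2}$ tends to
$-\frac\alpha2\log(1-2\theta)$ for $\theta<1/2$, and to $\infty$ otherwise. Then
$r\ge0$ obeys the large deviation principle with speed $N$ and rate function $I$.

\subsection{Revealing the players}

\emph{The aggregate action.} Let $L=\log\log N$. Call a pattern $\mu$
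\emph{small} if $|m^\mu|\le L/\sqrt N$. Let $\hat m$ be the vector $m$ with all
other components set to zero, and let $r=|\hat m|$.

If $S$ is a sum of $n$ fair signs and $\xi$ is an independent standard Gaussian,
then $\cosh x\le e^{x^2/2}$ gives
\begin{equation}\label{sub}
Ee^{\theta S^2/n}=Ee^{\xi S\sqrt{2\theta/n}}\le(1-2\theta)^{-1/2},
\qquad 0\le\theta<1/2.
\end{equation}
The $P$ variables $\sqrt N\hat m^\mu$ are independent, identically distributed
and asymptotically standard Gaussian. Hence
$Ee^{\theta N(\hat m^\mu)^2}\to(1-2\theta)^{-1/2}$ for $\theta<1/2$, with
Eq.~\eqref{sub} providing uniform integrability. For $\theta\ge1/2$ the limit is
infinite by Fatou's lemma. So \emph{$r$ obeys the large deviation principle with
rate function $I$}. The same argument applies after conditioning on $\hat m=m$,
which keeps the components independent and has probability
$(1-o(1))^P=e^{-o(N)}$.

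\medskip\noindent
\emph{The players.} Put $S_n=a_1+\dots+a_n$, so that $S_N=A$. Let $\F_n$ be the
$\sigma$-field generated by $S_n$ and the pairs $(a_i,b_i)$ with $i>n$. It
determines $m$, and it grows as $n$ decreases from $N$ to $1$. The proof rests on
the following observation.

\begin{quote}
Given $\F_n$, the $P$ columns $(a_1^\mu,\dots,a_n^\mu)$ are independent, each
being uniform among the sign sequences with sum $S_n^\mu$. The vectors
$b_1,\dots,b_n$ are still uniform, and independent of each other and of these
columns.
\end{quote}

In particular, for $i\le n$ the vector $a_i$ has independent components, with
means $S_n^\mu/n$ and variances $1-(S_n^\mu/n)^2$. We need these variances to be
close to $1$ on average, and so we introduce the events
$G_n=\{|S_n|^2\le LnN\}$. Eq.~\eqref{sub} with $\theta=1/4$ and Markov's
inequality give
\begin{equation}\label{eps}
\Prob\{\text{some }G_n\text{ fails}\}\le\epsilon_N\equiv N2^{P/2}e^{-LN/4},
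\end{equation}
which is smaller than any exponential in $N$. On $G_n$, if $n>L^4$,
\begin{equation}\label{var}
\Big|\frac{S_n}{n}\Big|^2\le\frac{N}{L^3},\qquad
0\le r^2-\mathrm{Var}(\hat m\cdot a_n\mid\F_n)
=\sum_\mu\Big(\hat m^\mu\frac{S_n^\mu}{n}\Big)^2\le\frac1L.
\end{equation}

\subsection{Upper bound}

Since $\sum_n(a_n-m)=0$, the indicator of a NE is exactly $\prod_{n=1}^NW_n$,
where
\[
W_n=e^{\gamma m\cdot(a_n-m)}\,\one\{\Delta_n\ge0\}.
\]
We bound the average of one factor given $\F_n$. Let
$h(x)=e^{-\gamma x}\one\{x\ge0\}$. Eliminating $m\cdot a_n$ by means of
Eq.~\eqref{gap},
\[
W_n=e^{-\gamma|m|^2}\;e^{\gamma m\cdot b_n}\;
e^{\gamma(P-a_n\cdot b_n)/N}\;h(\Delta_n).
\]
Absorb $e^{\gamma m\cdot b_n}$ into the law of $b_n$, and write $E'$ for the new
conditional average. All components of $a_n$ and $b_n$ remain independent, and
$b_n^\mu$ now has mean $\tanh(\gamma m^\mu)$. The normalization is
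$\prod_\mu\cosh(\gamma m^\mu)\le e^{\gamma^2|m|^2/2}$. Since $|m|\ge r$ and
$\gamma>\gamma^2/2$,
\begin{equation}\label{step}
E[W_n\mid\F_n]\le e^{-(\gamma-\gamma^2/2)r^2}\,
E'\big[e^{\gamma(P-a_n\cdot b_n)/N}h(\Delta_n)\big].
\end{equation}
In all cases this is at most $e^{2P/N}$.

Now let $K\subset(0,\infty)$ be a compact interval, and suppose that $r\in K$,
$n>L^4$ and $G_n$ holds. The errors below are uniform under these conditions.
Under $E'$ the bounded variable $a_n\cdot b_n/N$ has variance at most $P/N^2$.
Its mean is at most $|S_n/n|\sqrt P/N=o(1)$ in absolute value. The average on the
right of Eq.~\eqref{step} is therefore $e^{\gamma\alpha}E'h(\Delta_n)+o(1)$.

The gap $\Delta_n$ is $P/N$ plus the sum of the independent terms
$m^\mu(b_n^\mu-a_n^\mu)-a_n^\mu b_n^\mu/N$. The terms with small $\mu$ are
$O(L/\sqrt N)$, and by Eq.~\eqref{var} their total variance is $2r^2+o(1)$.
Condition on the other terms, which only produce a shift. As $h$ has total
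variation $2$, the Berry-Esseen bound gives
\[
E'h(\Delta_n)\le\sup_{y\in\mathbb R}Eh\big(r(y+Z)\big)+o(1).
\]
Taking the supremum frees us from computing the shift. Completing the square,
with $\tau=y-2\gamma r$,
\[
Eh\big(r(y+Z)\big)=\tfrac12\exp\big[-\gamma^2r^2-\gamma r\tau+\psi(\tau)\big].
\]
Thus $E[W_n\mid\F_n]\le\frac12e^{g(r)+o(1)}$, with the continuous function
\begin{equation}\label{g}
g(r)=\gamma\alpha-\Big(\gamma+\frac{\gamma^2}{2}\Big)r^2
+\max_\tau\big[\psi(\tau)-\gamma r\tau\big].
\end{equation}

Average $\prod_n\one_{G_n}W_n$ successively given $\F_1,\F_2,\dots,\F_N$. The
first $\lfloor L^4\rfloor$ steps contribute $e^{o(N)}$, and each of the others
contributes at most $\frac12e^{g(r)+o(1)}$. Hence
\[
2^N\Prob\{\text{NE},\ r\in K\}\le
e^{o(N)}E\big[e^{Ng(r)};\,r\in K\big]+2^N\epsilon_N.
\]
Covering $K$ by short intervals and using the large deviation bound on each, we
obtain
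\begin{equation}\label{upper}
\limsup_{N\to\infty}\frac1N\log\big[2^N\Prob\{\text{NE},\ r\in K\}\big]
\le\max_K\,(g-I).
\end{equation}
One differentiation, carried out in the appendix, shows that \emph{$g-I$ attains
its maximum only at $r_*$, that the maximum is $\Sigma$, and that $\Sigma>0$}.
Choose $K$ so that $I>\log2$ outside its interior. Then
$2^N\Prob\{r\notin K\}\to0$, and Eq.~\eqref{first} gives
$\limsup N^{-1}\log E\,\NE\le\Sigma$.

\subsection{Lower bound}

By Section 3.1, if $\delta_N\to0$ slowly enough, the event
$B=\{\hat m=m,\ |r-r_*|<\delta_N\}$ has probability at least
$e^{-NI(r_*)-o(N)}$. We work on $B$, and put
\[
X_i=m\cdot(a_i-m),\qquad Y_i=m\cdot b_i,\qquad T_n=X_1+\dots+X_n.
\]
Then $T_N=0$, and $T_n=m\cdot S_n-nr^2$ is determined by $\F_n$. Given $\F_n$,
each $X_i$ with $i\le n$ has mean $T_n/n$. If we keep $T_n$ bounded, the players
yet to be revealed will behave like independent Gaussian ones.

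\medskip\noindent
\emph{Gaussian players.} Let $X$ and $Y$ be independent centred Gaussians of
variance $r_*^2$, and let $\Delta=Y-X+\alpha-r_*^2$. Completing the square,
\[
E\big[e^{\theta X};\,\Delta>0\big]=\tfrac12\exp\Big[\frac{\theta^2r_*^2}{2}
+\psi\Big(\frac{\alpha}{r_*}-(1+\theta)r_*\Big)\Big].
\]
By Eq.~\eqref{id}, at $\theta=\gamma$ this function equals
$w\equiv\frac12e^{\Sigma+I(r_*)}$ and its derivative vanishes. So $X$ is centred,
with finite positive variance, under the law with density
$w^{-1}e^{\gamma X}\one\{\Delta>0\}$.

Take $k$ independent copies of $(X,Y)$, and let $U$ be either of the intervals
$(0,\sqrt k)$ and $(-\sqrt k,0)$. Under the new law, the central limit theorem
puts the sum of the $X$'s in $U$ with probability at least some $c>0$, for all
large $k$. Changing back to the original law,
\begin{equation}\label{block}
\Prob\{\text{all $k$ gaps are positive, the sum of the $X$'s is in }U\}
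\ge c\,w^ke^{-\gamma\sqrt k}>p\equiv w^ke^{-\sqrt k}
\end{equation}
for large $k$, because $\gamma<1$. Fix such a $k$.

\medskip\noindent
\emph{Real players.} Reveal the blocks $\{n-k+1,\dots,n\}$ for
$n=N,N-k,N-2k,\dots$, as long as $n>L^4$. Call a block \emph{successful} if all
its players have $\Delta_i>0$ and $|T_{n-k}|\le\sqrt k$.

Condition on $\F_n$, and suppose that $B$ and $G_n$ hold and that
$|T_n|\le\sqrt k$. The $2k$ variables $X_i,Y_i$ of the block form, up to a
constant, a sum over $\mu$ of independent vectors of size $O(L/\sqrt N)$. Their
means tend to $0$, and by Eq.~\eqref{var} their variances tend to $r_*^2$. The
$Y_i$ are independent of each other and of the $X_i$. Distinct $X_i$ have
correlation $-1/(n-1)\to0$, since $X_1,\dots,X_n$ are exchangeable with a fixed
sum. Moreover $a_i\cdot b_i/N\to0$ in probability. By the central limit theorem
in $\mathbb R^{2k}$, the pairs $(X_i,\Delta_i)$ converge in law to $k$
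independent copies of $(X,\Delta)$. This holds along every sequence of such
conditionings.

Take $U=(0,\sqrt k)$ if $T_n\ge0$, and $U=(-\sqrt k,0)$ otherwise. The event in
Eq.~\eqref{block} then makes the block successful, since $T_{n-k}$ is $T_n$ minus
the sum of the $X_i$ in the block. This event is an open set. So for large $N$
the conditional probability of success is at least $p$, uniformly in the
conditioning.

Let $q_j$ be the probability that $B$ holds and the first $j$ blocks are
successful. By Eq.~\eqref{eps}, $q_{j+1}\ge pq_j-\epsilon_N$. There are at most
$N/k$ blocks and $p<1$, so
\begin{equation}\label{blocks}
\Prob\{B\text{ holds and all blocks are successful}\}
\ge p^{N/k}\,\Prob\{B\}-N\epsilon_N.
\end{equation}

On this event $n\le L^4$ players remain, with $|T_n|\le\sqrt k$, and a crude
estimate is enough for them. Given $\F_n$, each of their $m\cdot a_i$ has bounded
mean and variance. By Chebyshev's inequality all of them are at most $L^4$ with
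probability $1-O(L^{-4})$. By the Berry-Esseen bound each $m\cdot b_i$
independently exceeds $L^4$ with probability at least
$e^{-O(L^8)}-O(L/\sqrt N)\ge1/N$. Since $a_i\cdot b_i\le P$, all the remaining
gaps are then positive. The cost is a factor $\frac12N^{-L^4}=e^{-o(N)}$.

Combining this with Eq.~\eqref{blocks},
\begin{equation}\label{lower}
\liminf_{N\to\infty}\frac1N\log\big[2^N\Prob\{\text{NE},\ B\}\big]
\ge\log(2w)-I(r_*)-\frac1{\sqrt k}=\Sigma-\frac1{\sqrt k}.
\end{equation}
Letting $k\to\infty$ completes the proof of Eq.~\eqref{sigma}.

\subsection{Uniqueness of the root}

The argument applies to every root of Eq.~\eqref{root}, so all roots give the
same $\Sigma$. A second root would have its own radius $r_*'\ne r_*$. Let
$K\subset(0,\infty)$ be a compact interval that contains $r_*'$ in its interior
and excludes $r_*$. By Eq.~\eqref{lower} for the second root, the NE with
$r\in K$ have exponent at least $\Sigma$. By Eq.~\eqref{upper} for the first
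root, their exponent is less than $\Sigma$. This contradiction finishes the proof
of the theorem. \hfill$\square$

\section{Conclusion}

We have proved the formula of Ref.~\cite{dm} for the average number of pure NE,
for every $\alpha\in(0,\infty)$, with the original binary strategies and the
exact equilibrium condition. The lower bound counts only strict equilibria, so
they have the same exponent.

The four order parameters of the Fourier calculation are replaced by two real
quantities with a direct meaning. One is the size $r$ of the aggregate action.
The other is the weight $\gamma$, which enforces that the individual actions add
up to the aggregate. The equation for $\gamma$ says that $X$ has mean zero for a
satisfied player under this weight.

By Markov's inequality, $\Sigma(\alpha)$ also bounds the exponent of a typical
sample from above. Whether the two exponents coincide, as the enumerations of
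Ref.~\cite{dm} suggested, is not decided here.

\appendix
\section{Calculation of the maximum}

We have $\psi'(\tau)=\nu(-\tau/\sqrt2)/\sqrt2$, where
$\nu(x)=e^{-x^2/2}\big/\int_x^\infty e^{-u^2/2}\,du$. It is classical that $\nu$
is strictly increasing and convex on $\mathbb R$ \cite{sampford}.\footnote{Here
is a short proof. Let $V$ be the excess over $x$ of a standard Gaussian
conditioned to exceed $x$, and let $d(x)=EV=\nu(x)-x$. Then $\nu'=\nu d>0$ and
$d'=-\mathrm{Var}\,V<0$. Hence
$EV^2=2\int_0^\infty\Prob\{V>y\}\,d(x+y)\,dy\le2d(x)^2$, and so
$\nu''=\nu\,(d^2-\mathrm{Var}\,V)\ge0$.}
So $\psi'$ decreases from $\infty$ to $0$, and $\psi''$ is nondecreasing. The
maximum in Eq.~\eqref{g} is attained at the point $\tau=\tau(r)$ where
$\psi'(\tau)=\gamma r$, and $\tau(r)$ decreases with $r$. Using
$2\psi''=-\tau\psi'-2\psi'^2$, we find
\[
r\,(g-I)'(r)=\alpha-(1+\gamma)^2r^2-\gamma r\tau
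=\alpha-(1+2\gamma-\gamma^2)r^2+2\psi''(\tau).
\]
The last expression is strictly decreasing in $r$. By Eq.~\eqref{id},
$\tau(r_*)=t$ and the middle expression vanishes at $r_*$. So $r_*$ is the only
maximizer of $g-I$. Again by Eq.~\eqref{id},
$g(r_*)=\gamma^2r_*^2/2+\psi(t)$, so the maximum is $\Sigma$.

Finally, take $r=\sqrt\alpha/(1+\gamma)$, and bound the maximum in Eq.~\eqref{g}
from below by its value $0$ at $\tau=0$. This gives
\[
\Sigma\ge\alpha\,\big[\gamma-\log(1+\gamma)\big]>0.
\]

\end{document}
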